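# Superposition of plane waves in high dimensions: from rare double wells to the typical number of critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the typical number of critical points of the landscape $\mathcal H(\mathbf x)=\frac\mu2\mathbf x^2+\sum_{l=1}^M\phi_l(\mathbf k_l\cdot\mathbf x)$ on $\mathbb R^N$, with stationary random functions $\phi_l$, Gaussian wavevectors and $M/N\to\alpha$. Lacroix-A-Chez-Toine and Fyodorov computed its annealed complexities, which bound the quenched ones from above. We prove three results on how far these bounds can be lowered. (i) If $\phi''$ is unbounded below and a fourth-moment condition holds, there are exponentially many local minima with high probability, for all $\mu,\alpha>0$. (ii) For Gaussian plane waves and $\mu\to\infty$, the quenched complexities of minima and of all critical points are asymptotic to $\ln2$ and $\frac12\ln3$ times the respective annealed expressions. For power-law amplitudes the first ratio takes every value in $(0,\ln 2)$. (iii) For every $\alpha$ there are bounded amplitude laws for which the typical landscape trivialises exactly when $\mu$ exceeds the largest amplitude. The replicon is still negative there, and the quenched complexities vanish with an exponent that can be any sufficiently large number.

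## I. INTRODUCTION

Most of what is known about critical points of high-dimensional random landscapes comes from the Kac–Rice formula for their mean number [3,4]. The mean can be dominated by rare samples, so it only bounds the typical number from above. Matching lower bounds are known for a few models, notably pure spherical spin glasses, where the second moment method succeeds [5].

In this article we prove lower bounds for the landscapes

$$\mathcal H(\mathbf x)=\frac\mu2\mathbf x^2+\sum_{l=1}^M\phi_l(\mathbf k_l\cdot \mathbf x),\qquad \mathbf x\in\mathbb R^N,\quad \mu>0,\tag{1}$$

introduced by Lacroix-A-Chez-Toine and Fyodorov [1]. The $\phi_l$ are independent copies of a stationary process $\phi$. The wavevectors $\mathbf k_l$ are independent of them and have i.i.d. centred Gaussian entries of variance $1/N$. They form the columns of a matrix $K$. We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The main example is a superposition of plane waves,

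$$\phi_l(z)=\gamma_l\cos(z+\theta_l),\tag{2}$$

with uniform phases and independent amplitudes $\gamma_l\ge0$ of finite mean. The law $\mathbb P(\gamma>t)=e^{-t^2/2}$ gives the Gaussian waves of [2].

The annealed complexities of (1) were derived in [1,2] at the level of rigour of theoretical physics. They are positive for every $\mu$ when the law of $\phi''$ has full support. When $\phi''$ is bounded below, [1] finds a trivialisation transition at which the replicon eigenvalue vanishes. That paper leaves the quenched complexities open. It conjectures that, at continuous transitions, they vanish at the same point as the annealed ones, and it suggests a possible cubic law for minima.

To place these questions in context, we recall that the rigorous Kac–Rice results for the related empirical risk landscapes [6,7] are first-moment results, and yield upper bounds and trivialisation. Quenched formulas there rest on replicas [6]. So does the recent prediction of a cubic law for a different class of gradient systems [8]. We know of no earlier proof that (1) typically has exponentially many minima.

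Our starting point is Appendix C of [1], which counts the minima of the one-dimensional Hamiltonian $\frac\mu2z^2+\phi(z)$. The large-$\mu$ annealed complexity of minima in [1] is $\alpha$ times the mean number of these minima in excess of one. We show that for plane waves, in several dilute regimes, the quenched complexity is asymptotic to $\alpha$ times the mean *logarithm* of their number.

Product formulas of this kind are classical for weakly coupled bistable units [9,10]. There the coupling is small in the supremum norm, and every uncoupled solution continues by the implicit function theorem. Here the coupling is small only in the Euclidean operator norm, and many units are close to a fold, so individual solutions need not continue. We replace continuation by a counting inequality (Lemma 1) that produces exact minima and exact saddles.

Section II states the results. Section III proves the general lower bound, and Section IV counts the critical points of weakly coupled waves. Section V reduces (1) to that problem, and Section VI concludes. One random matrix estimate is deferred to the Appendix.

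## II. SUMMARY OF THE MAIN RESULTS

Let $\mathcal N_{\min}$ and $\mathcal N_{\rm tot}$ be the numbers of local minima and of critical points, and let $\bullet$ stand for either subscript. We write $\Xi_\bullet$ for the lower or the upper limit of $N^{-1}\mathbb E\ln\mathcal N_\bullet$. Every statement about $\Xi_\bullet$ holds for both. The annealed complexity is $\Sigma_\bullet=\liminf N^{-1}\ln\mathbb E\mathcal N_\bullet$. "W.h.p." means with probability tending to one as $N\to\infty$, all other parameters being fixed.

### A. A lower bound at every confinement

**Proposition 1.** *Suppose that $\phi$ has $C^2$ paths and $\mathbb E\sup_{[0,1]}(|\phi|+|\phi'|+|\phi''|)^4<\infty$. Let $\mu,\alpha>0$, and assume one of the following:*

*(a) $\mathbb P(\phi''(0)<-t)>0$ for every $t$;*

*(b) $\phi$ is a plane wave (2) with $\mathbb P(\gamma>\mu+\alpha\mathbb E\gamma)>0$.*

*Then there is $c>0$ such that w.h.p. $\mathcal N_{\min}\ge e^{cN}$.*

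Case (a) includes every stationary Gaussian process with $C^2$ paths and $\phi''\not\equiv0$. Under the moment condition, the absence of a trivial phase found on average in Proposition 1 of [1] therefore holds for typical samples.

### B. Quenched complexities of plane waves

Set $w(a)=\sqrt{a^2-1}-\arccos(1/a)$ for $a>1$, and $w(a)=0$ for $0\le a\le1$. Define

$$n_{\min}(a,h)=1+\big|\{j\in\mathbb Z:|h-2\pi j|<w(a)\}\big|,\qquad n_{\rm tot}=2n_{\min}-1.\tag{3}$$

Outside a discrete set of $h$, these count the minima and the critical points of $\frac12(u-h)^2+a\cos u$. Let $\ell_\bullet(a)$ and $\bar n_\bullet(a)$ be the averages of $\ln n_\bullet$ and $n_\bullet$ over $h\in[0,2\pi]$. Then $\bar n_{\min}=1+w/\pi$ and $\bar n_{\rm tot}=1+2w/\pi$. The functions $\ell_{\min}$ and $\ell_{\rm tot}$ are the linear interpolations of $\ln(1+j)$ and $\ln(1+2j)$ between integers $j$, evaluated at $w/\pi$.

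In this notation, the large-$\mu$ result of [1] reads $\Sigma_{\rm tot}\approx2\Sigma_{\min}\approx2\alpha p$, where

$$p=\mathbb E\,(-1-\phi''(0)/\mu)_+=\pi^{-1}\,\mathbb E\,w(\gamma/\mu).$$

**Proposition 2.** *For the plane waves (2), the relations*

$$\Xi_\bullet\sim\alpha\,\mathbb E\,\ell_\bullet(\gamma/\mu),\qquad \Sigma_\bullet\ge(1-o(1))\,\alpha\,\mathbb E\ln\bar n_\bullet(\gamma/\mu)\tag{4}$$

*hold in each of the following limits, taken after $N\to\infty$.*

*(a) Gaussian waves, $\alpha$ fixed, $\mu\to\infty$. Here*

$$\Xi_{\min}\sim\alpha p\ln2,\qquad \Xi_{\rm tot}\sim\alpha p\ln3,\qquad \Sigma_{\min}\ge(1-o(1))\alpha p,\qquad\Sigma_{\rm tot}\ge(2-o(1))\alpha p,\tag{5}$$

*with $p\sim e^{-\mu^2/2}/(\sqrt{2\pi}\,\mu^3)$.*

*(b) $\mathbb P(\gamma>t)\sim c\,t^{-\kappa}$ with $c>0$ and $\kappa>1$, $\alpha$ fixed, $\mu\to\infty$. Here $\Xi_{\min}/(\alpha p)$ has a limit, which ranges over the whole interval $(0,\ln2)$ as $\kappa$ varies.*

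*(c) Any amplitude law of finite mean, $\mu$ fixed with $\mathbb P(\gamma>\mu)>0$, $\alpha\to0$.*

For Gaussian waves at strong confinement, the annealed expressions can thus be lowered by the factors $\ln 2$ and $\frac12\ln3$, and no further. The proof also shows that $N^{-1}\ln\mathcal N_\bullet$ satisfies the quenched estimates w.h.p.

### C. A trivialisation transition with a non-universal exponent

**Proposition 3.** *For every $\alpha>0$ there is $\kappa_0(\alpha)$ with the following property. Let $\kappa\ge\kappa_0(\alpha)$, and take plane waves with $\mathbb P(\gamma>t)=(1-t)^\kappa$ for $t\in[0,1]$.*

*(a) For $\mu>1$, w.h.p. $\mathcal H$ has exactly one critical point.*

*(b) For every $\mu<1$, w.h.p. $\mathcal H$ has exponentially many local minima.*

*(c) As $\mu\uparrow1$, the relations (5) hold with*

$$p\sim\frac{\Gamma(\kappa+1)}{\sqrt{2\pi}\,\Gamma(\kappa+5/2)}\,(1-\mu)^{\kappa+3/2}.\tag{6}$$

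**Remark.** Proposition 2 of [1] places the transition at the zero of the replicon
$$\lambda_{\rm RS}=\alpha\Big(\mathbb E\frac{\mu}{\mu+\phi''(0)}-1\Big)-1 .$$
In our example, for $\mu\ge1$, the expectation equals $\mathbb E[\mu/\sqrt{\mu^2-\gamma^2}]\le\mathbb E(1-\gamma)^{-1/2}=\kappa/(\kappa-\frac12)$. Hence $\lambda_{\rm RS}\le\alpha/(2\kappa-1)-1$, which is negative for large $\kappa$. By part (b), no $\mu<1$ can be the threshold either. That criterion therefore needs a hypothesis on the edge of the curvature distribution. Part (c) also rules out a universal quadratic or cubic law for the quenched complexities.

A transition driven by double wells, with non-vanishing replicon, was predicted with replicas for a model of anharmonic oscillators in [11].

## III. DERIVATION OF THE GENERAL LOWER BOUND

To prove Proposition 1, we add small random steps to the $\phi_l$, placed where $\phi_l$ is strongly concave. The new ground state avoids those places, so it is an exact local minimum of $\mathcal H$. Stationarity then forces it to be correlated with the signs of the steps.

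### A. The perturbed landscape

Fix $\eta\in(0,1]$ and $t>\eta$ with $\mathbb P(\phi''(0)<-t)>0$. Both are chosen below. Let $d(z)=\min(1,\operatorname{dist}(z,\{\phi''\ge-t\}))$, take $\beta>0$ with $\mathbb P(d(0)>2\beta)>0$, and set

$$\omega(z)=\frac\eta{2\beta}\int_{-\beta}^\beta(d(z+s)-2\beta)_+\,ds .$$

Then $\omega$ is $C^1$, with $0\le\omega\le\eta$ and $|\omega'|\le\eta$. It vanishes in a neighbourhood of $\{\phi''\ge-t\}$, and $q=\mathbb E\omega(0)>0$. The map $\phi\mapsto\omega$ commutes with translations.

With independent uniform signs $\sigma_l$, define
$$\psi_l(z)=\phi_l(z)+\sigma_l\int_0^z\omega_l .$$
Let $\mathcal H^\sigma$ be (1) with $\psi_l$ in place of $\phi_l$. Put $\Lambda_l=1+\sup_z(1+|z|)^{-1/2}(|\phi_l|+|\phi_l'|+|\phi_l''|)(z)$. Summing over unit intervals gives $\mathbb E\Lambda_l^4<\infty$. Moreover,

$$|\psi_l(z)|\le\Lambda_l(1+|z|)^{1/2}+|z|,\qquad|\psi_l'(z)|,\ |\psi_l''(z)|\le\Lambda_l(1+|z|)^{1/2}.$$

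Let $\mathbf x$ be a global minimiser of $\mathcal H^\sigma$, and set $z_l=\mathbf k_l\cdot\mathbf x$. Comparison with the origin gives $\frac\mu2|\mathbf x|^2\le2|\Lambda|^2+2|\Lambda|\,\|K\|\,|\mathbf x|$, where $|\Lambda|^2=\sum\Lambda_l^2$. Hence $|\mathbf x|\le C(1+\|K\|)|\Lambda|$. By Cauchy–Schwarz,

$$|\mathbf x|^2+\sum_lz_l^2+\sum_l\Lambda_l^2(1+|z_l|)\le CN\tag{7}$$

both w.h.p. and in expectation. In this section $C$ does not depend on $t$ or $\eta$.

### B. The perturbed ground state is a minimum of $\mathcal H$

Testing the Hessian of $\mathcal H^\sigma$ at $\mathbf x$ on $\mathbf k_l$ gives

$$0\le\mu|\mathbf k_l|^2+\psi_l''(z_l)|\mathbf k_l|^4+\sum_{j\ne l}\psi_j''(z_j)(\mathbf k_j\cdot\mathbf k_l)^2.\tag{8}$$

We have $|\mathbf k_l|\to1$ in probability, uniformly in $l$. Given $\mathbf k_l$, the products $\mathbf k_j\cdot\mathbf k_l$ are independent Gaussians of variance $|\mathbf k_l|^2/N$. The fourth-moment form of the law of large numbers has failure probability $O(N^{-2})$. So w.h.p. $\sum_{j\ne l}(\mathbf k_j\cdot\mathbf k_l)^4\le C/N$ for all $l$. By (7) and Cauchy–Schwarz, the sum in (8) is then at most $C$. In case (a) we take $\eta=1$ and $t$ large, and obtain $\phi_l''(z_l)\ge-t$ for all $l$.

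In case (b) we have $\psi_j''\le\gamma_j$ everywhere, since $\psi_j''<0$ wherever $\omega_j'\neq0$. By the same law of large numbers, the sum in (8) is at most $\alpha\mathbb E\gamma+o(1)$, uniformly in $l$. Choose $t>\mu+\alpha\mathbb E\gamma$ with $\mathbb P(\gamma>t)>0$, and then $\eta<t-\mu-\alpha\mathbb E\gamma$. Again $\phi_l''(z_l)\ge-t$ for all $l$.

In both cases, w.h.p. each $\omega_l$ vanishes near $z_l$, so $\mathcal H^\sigma-\mathcal H$ is constant near $\mathbf x$. Thus $\mathbf x$ is a local minimum of $\mathcal H$, and $\psi_l'(z_l)=\phi_l'(z_l)$.

### C. Correlation with the signs

For $\tau\in[0,1]$ let
$$E(\tau)=\min_{\mathbf x'}\Big[\frac\mu2|\mathbf x'|^2+\sum_l\psi_l(\mathbf k_l\cdot\mathbf x'+\tau\sigma_l)\Big].$$
Replacing $(\mathbf k_l,\psi_l)$ by an independent copy $(\tilde{\mathbf k},\tilde\psi)$ raises $E(0)$ by at most $|\psi_l(z_l)|+|\tilde\psi(\tilde{\mathbf k}\cdot\mathbf x)|$. The Efron–Stein inequality [16] bounds the variance by the sum of the mean squares of the positive parts of these changes. By (7), $\operatorname{Var}E(0)\le CN$.

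Put $c_l=\sigma_l\int_0^{\tau\sigma_l}\omega_l$. These are bounded i.i.d. variables of mean $\tau q$. The function $\psi_l(\cdot+\tau\sigma_l)-c_l$ is the perturbation, with sign $\sigma_l$, of the shifted process $\phi_l(\cdot+\tau\sigma_l)$. By stationarity, $E(\tau)-\sum_lc_l$ has the same law as $E(0)$. Therefore
$$E(\tau)-E(0)=\tau qM+o(N)$$
in probability.

On the other hand, taking $\mathbf x'=\mathbf x$ and using (7) gives, w.h.p.,
$$E(\tau)\le E(0)+\tau\sum_l\sigma_l\psi_l'(z_l)+C\tau^2N.$$
Fix $\tau$ small. Then w.h.p. $\mathcal H$ has a local minimum whose force vector $v=(\phi_l'(z_l))_l$ satisfies

$$\sigma\cdot v\ge qM/2,\qquad|v|^2\le CN.\tag{9}$$

The force vectors of the local minima of $\mathcal H$ do not depend on $\sigma$. By Hoeffding's inequality, each of them satisfies (9) with probability at most $\exp(-q^2M^2/(8CN))\le e^{-2cN}$ over $\sigma$, for some $c>0$. A union bound gives $\mathbb P(\mathcal N_{\min}\le e^{cN})\le o(1)+e^{-cN}$. This proves Proposition 1. ∎

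## IV. THE COUNTING PROBLEM FOR WEAKLY COUPLED WAVES

Let $Q\in C^2(\mathbb R^m)$ have Hessian between two positive multiples of the identity, and let $W$ be its Legendre transform. Then $\nabla W$ and $\nabla Q$ are inverse maps. For amplitudes $a_l\ge0$, consider

$$F(z)=W(z)+\sum_{l=1}^ma_l\cos(z_l+\theta_l).\tag{10}$$

Fix $\lambda>0$ such that $R(y)=Q(y)-\frac\lambda2|y|^2$ is strongly convex. Define

$$h(z)=z-\lambda\nabla W(z),\qquad\chi_l(u)=u-\lambda a_l\sin u .$$

A point $z$ is critical exactly when $h_l(z)+\theta_l=\chi_l(z_l+\theta_l)$ for all $l$. Set

$$S_\bullet=\sum_z\ \prod_{l=1}^m\frac1{n_\bullet(\lambda a_l,\,h_l(z)+\theta_l)},$$

where the sum runs over the local minima or over all critical points of $F$, according to the subscript.

### A. A selection inequality

**Lemma 1.** *For all amplitudes and all phases, $S_{\min}\ge1$ and $S_{\rm tot}\ge1$.*

The proof inverts each $\chi_l$ along a random branch that jumps only upwards. Fixed points of maps with upward jumps, and potentials obtained by integrating such selections, are known in mathematical economics [12,13]. The final union bound follows the probabilistic proof of Kraft's inequality.

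*Proof.* After translating $W$ we may assume $\theta=0$.

*Random inverses.* Drop the index $l$ and put $b=\lambda a$. If $b\le1$, then $\chi$ is a homeomorphism. We regard $\mathbb R$ as its only branch and let $\zeta=\chi^{-1}$.

If $b>1$, put $u_0=\arccos(1/b)$ and $w=w(b)$. The branches of $\chi$ are:

- the decreasing intervals $(2\pi j-u_0,\,2\pi j+u_0)$, with images $(2\pi j-w,\,2\pi j+w)$;
- the increasing intervals $(2\pi j+u_0,\,2\pi(j+1)-u_0)$, with images $(2\pi j-w,\,2\pi(j+1)+w)$.

Keep all branches if $\bullet={\rm tot}$, and only the increasing ones if $\bullet=\min$. Number them from left to right. Both endpoints of the images are non-decreasing in this numbering. So the branches whose image contains $h$ have consecutive numbers $i_-(h),\dots,i_+(h)$, and $i_\pm$ are non-decreasing in $h$. There are $n_\bullet(b,h)$ of them.

Draw $\tau$ uniformly in $[0,1)$. Let $\zeta(h)$ be the solution of $\chi(\zeta)=h$ on branch number
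$$\big\lfloor(1-\tau)\,i_-(h)+\tau\,(i_+(h)+1)\big\rfloor .$$
For each $h$ this branch is uniform among the $n_\bullet(b,h)$ candidates. Its number is non-decreasing in $h$, so

$$\zeta(h-)\le\zeta(h)\le\zeta(h+).\tag{11}$$

Since the branches are open, equality throughout (11) implies that the branch is constant near $h$. We draw the $\zeta_l$ independently.

*Every choice gives a critical point.* Let $U$ be the Legendre transform of $R$. It is $C^1$ and grows quadratically. If $y=\nabla W(z)$, then $h(z)=\nabla R(y)$. Hence $z\mapsto h(z)$ is a homeomorphism with inverse $h\mapsto h+\lambda\nabla U(h)$, and

$$W(z)=U(h(z))+\frac{|z-h(z)|^2}{2\lambda}.\tag{12}$$

The functions $Y_l(h)=(\zeta_l(h)-h)/\lambda=a_l\sin\zeta_l(h)$ are bounded. Therefore
$$\Phi(h)=U(h)-\sum_l\int_0^{h_l}Y_l$$
has a global minimiser $h^*$. The one-sided derivatives at $h^*$ give
$$Y_l(h_l^*+)\le\partial_lU(h^*)\le Y_l(h_l^*-).$$
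By (11), all three terms equal $Y_l(h_l^*)$, and the branch of $\zeta_l$ is constant near $h_l^*$. The point $z^*=(\zeta_l(h_l^*))_l$ thus equals $h^*+\lambda\nabla U(h^*)$. It follows that $h_l(z^*)=h_l^*=\chi_l(z_l^*)$, so $z^*$ is critical.

Suppose now that $\bullet=\min$. On the selected branch, $u\mapsto(u-h)^2/(2\lambda)+a_l\cos u$ is convex. For $h$ near $h_l^*$ its minimum there is attained at $\zeta_l(h)$, and the minimal value has derivative $-Y_l(h)$. By (12), there is a constant $c_0$ such that, for $z$ near $z^*$,
$$F(z)\ge\Phi(h(z))+c_0\ge\Phi(h^*)+c_0=F(z^*).$$
So $z^*$ is a local minimum.

*Counting.* For every choice of the $\zeta_l$, some point $z$ in the sum $S_\bullet$ satisfies $\zeta_l(h_l(z))=z_l$ for all $l$. For a given $z$, this event has probability at most $\prod_l n_\bullet(\lambda a_l,h_l(z))^{-1}$. The union bound gives $1\le S_\bullet$. ∎

### B. Typical and mean counts

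**Lemma 2.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds. Suppose $\|\nabla^2Q-I\|\le\varepsilon$ everywhere, with $0<\varepsilon\le\varepsilon_0$. Let the phases be independent and uniform, and put $V=\sum_l(1+a_l)$. Then, with probability at least $1-3e^{-\sqrt\varepsilon m}$,*
$$\Big|\ln\mathcal N_\bullet(F)-\sum_l\ell_\bullet(a_l)\Big|\le C\varepsilon^{1/4}V .$$
*Moreover, $\ln\mathbb E\mathcal N_\bullet(F)\ge\sum_l\ln\bar n_\bullet(a_l)-C\varepsilon^{1/4}V$.*

*Proof.* Take $\lambda=1-2\varepsilon$, so that $\varepsilon I\preceq\nabla^2R\preceq3\varepsilon I$.

*Upper bound on $S_\bullet$.* On the torus $(\mathbb R/2\pi\mathbb Z)^m$ define $y_l(u)=a_l\sin u_l$ and $\Theta(u)=u-\nabla Q(y(u))$. Critical points $z$ correspond bijectively to solutions of $\Theta(u)=\theta$, through $u=z+\theta$ and $z=\nabla Q(y(u))$. For $f\ge0$, the area formula gives

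$$\mathbb E\sum_{z\text{ critical}}f(z+\theta)=\int f(u)\,\big|\det(I-\nabla^2Q\;T)\big|\,\frac{du}{(2\pi)^m},\qquad T=\operatorname{diag}(a_l\cos u_l).\tag{13}$$

The $l$-th column of this matrix has norm at most $|\chi_l'(u_l)|+3\varepsilon a_l$. At a local minimum, $a_l\cos u_l\le\partial_l^2W\le1/(1-\varepsilon)<1/\lambda$, so $\chi_l'(u_l)>0$. Changing variables on each branch gives

$$\int_0^{2\pi}\frac{|\chi_l'|}{n_{\rm tot}(\lambda a_l,\chi_l)}\frac{du}{2\pi}=\int_0^{2\pi}\frac{(\chi_l')_+}{n_{\min}(\lambda a_l,\chi_l)}\frac{du}{2\pi}=1 .$$

Hadamard's inequality now yields $\mathbb ES_\bullet\le\prod_l(1+3\varepsilon a_l)$. By Markov's inequality and Lemma 1,

$$1\le S_\bullet\le e^{4\sqrt\varepsilon V}\tag{14}$$

with probability at least $1-e^{-\sqrt\varepsilon m}$.

*All weights are nearly equal.* At a critical point, $y=\nabla W(z)$ satisfies $|y_l|\le a_l$. Round each $y_l$ towards zero to a multiple of $\varepsilon^{-1/2}$. The result $\hat y$ lies in a deterministic set of size at most $\prod_l(1+2\sqrt\varepsilon a_l)\le e^{2\sqrt\varepsilon V}$. With $\hat h=\nabla R(\hat y)$ we have $|h(z)-\hat h|^2\le9\varepsilon m$. So at most $9\sqrt\varepsilon m$ coordinates of $h(z)$ and $\hat h$ differ by more than $\varepsilon^{1/4}$.

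By (3), $\ln n_\bullet(\lambda a_l,\cdot)$ has oscillation at most $\ln3$ and at most two discontinuities per period. For fixed $\hat y$, consider its maximum over the interval of radius $\varepsilon^{1/4}$ about $\hat h_l+\theta_l$. These maxima are independent for different $l$, with means within $C\varepsilon^{1/4}$ of $\ell_\bullet(\lambda a_l)$. By Hoeffding's inequality, their sum exceeds its mean by $2\varepsilon^{1/4}V$ with probability at most $e^{-4\sqrt\varepsilon V}$. The corresponding minima obey the symmetric bound.

Take a union bound over $\hat y$, and use that $\ell_\bullet$ is 1-Lipschitz. With probability at least $1-2e^{-\sqrt\varepsilon m}$, every critical point satisfies
$$\Big|\sum_l\ln n_\bullet(\lambda a_l,h_l(z)+\theta_l)-\sum_l\ell_\bullet(a_l)\Big|\le C\varepsilon^{1/4}V.$$
Together with (14), this proves the first claim.

*The mean.* For $\bullet={\rm tot}$, restrict (13) to the set where $|1-a_l\cos u_l|\ge\sqrt\varepsilon$ for all $l$. For $\bullet=\min$, restrict it to $1-a_l\cos u_l\ge\sqrt\varepsilon$. Since $\|\nabla^2W-I\|\le2\varepsilon$, the Hessian $\nabla^2W-T$ is positive definite on the latter set. On either set,
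$$|\det(I-\nabla^2Q\,T)|=\det\nabla^2Q\;|\det(\nabla^2W-T)|\ge(1-\varepsilon)^m(1-2\sqrt\varepsilon)^m\prod_l|1-a_l\cos u_l|.$$
The $l$-th factor integrates to at least $\bar n_\bullet(a_l)-\sqrt\varepsilon$, which gives the second claim. ∎

## V. ANALYSIS OF THE DILUTE REGIMES

We return to the plane waves (2). Divide $\mathcal H$ by $\mu$ and put $a_l=\gamma_l/\mu$. For $s\le1$ let

$$H_s(\mathbf x)=\tfrac12\mathbf x^2+\sum_{l:\,a_l\le s}a_l\cos(\mathbf k_l\cdot\mathbf x+\theta_l).$$

We condition on the amplitudes and use the law of large numbers for them freely. Put $A=2+\sqrt{\max(\alpha,1)}$, so that w.h.p. $\|K\|\le A$. Unless stated otherwise, constants $C$ now depend only on $A$.

We use one standard estimate repeatedly. Let $L$ consist of $m\le rN$ wavevectors, with $r\in(0,1]$ fixed. If $S$ is a symmetric matrix independent of $L$, then w.h.p.

$$\|L^TSL-N^{-1}(\operatorname{Tr}S)I\|\le C\sqrt r\,\|S\|.\tag{15}$$

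This follows from the Hanson–Wright inequality and a $\frac14$-net of the unit sphere with at most $9^m$ points [15].

### A. Elimination of the weak waves

Call $H_s$ *$(g,r)$-stiff*, where $g>0$, if $\nabla^2H_s(\mathbf x)\succeq gI$ whenever $|\nabla H_s(\mathbf x)|\le r\sqrt N$. We allow $r=\infty$.

Suppose this holds and $|\mathbf f|\le r\sqrt N$. Then every critical point of $H_s(\mathbf x)-\mathbf f\cdot\mathbf x$ is a non-degenerate minimum. The map $\nabla H_s$ differs from the identity by a bounded map, so it has degree one. There is therefore exactly one critical point $\mathbf x(\mathbf f)$, the global minimiser. Its derivative is
$$G(\mathbf f)=[\nabla^2H_s(\mathbf x(\mathbf f))]^{-1},\qquad\|G(\mathbf f)\|\le1/g .$$

**Lemma 3.** *Let $L$ collect the $m\geq1$ wavevectors with $a_l>s$, and put $a_*^2=\sum_{a_l>s}a_l^2$. Suppose that $H_s$ is $(g,r)$-stiff with $3\|L\|a_*\le r\sqrt N$, and that*
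$$\|L^TG(Ly)L-I\|\le\varepsilon\quad\text{for }|y|\le3a_*,$$
*where $\varepsilon$ is smaller than an absolute constant. Then there is a function $Q$ with $\|\nabla^2Q-I\|\le C\varepsilon$, not depending on the phases of these $m$ waves, for which $\mathcal H$ and the function $F$ in (10) have the same $\mathcal N_{\min}$ and $\mathcal N_{\rm tot}$.*

*Proof.* For $|y|\le3a_*$ let $Q_0(y)=\max_{\mathbf x}[y\cdot L^T\mathbf x-H_s(\mathbf x)]$. Its gradient is $L^T\mathbf x(Ly)$ and its Hessian is $L^TG(Ly)L$. Write
$$Q_0(y)=Q_0(0)+y\cdot\nabla Q_0(0)+\tfrac12|y|^2+e(y).$$
Define $Q$ by multiplying $e$ by a smooth cutoff in $|y|/a_*$, equal to one on $[0,2]$ and supported in $[0,3)$. Since $|e|\le\varepsilon|y|^2/2$ and $|\nabla e|\le\varepsilon|y|$, we get $\|\nabla^2Q-I\|\le C\varepsilon$.

A point $\mathbf x$ is critical for $\mathcal H$ exactly when $\nabla H_s(\mathbf x)=Ly$, where $y_l=a_l\sin(z_l+\theta_l)$ and $z=L^T\mathbf x$. As $|y|\le a_*$, this forces $\mathbf x=\mathbf x(Ly)$ and $z=\nabla Q(y)$, so $z$ is critical for $F$. Conversely, a critical point $z$ of $F$ gives the critical point $\mathbf x(L\nabla W(z))$ of $\mathcal H$. These two maps are inverse to each other.

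For $\mathbf x'$ near a critical point, the definition of $Q_0$ gives $H_s(\mathbf x')\ge W(L^T\mathbf x')$. Equality holds along the continuous section $z'\mapsto\mathbf x(L\nabla W(z'))$. Hence local minima correspond as well. ∎

Suppose that $\mathbb P(a>s)>0$ and that the hypotheses of Lemma 3 hold w.h.p. with a fixed $\varepsilon>0$. Since $\ell_\bullet$ and $\ln\bar n_\bullet$ vanish on $[0,1]$, Lemma 2 gives

$$|\Xi_\bullet-\alpha\mathbb E\ell_\bullet(a)|\le\Delta,\qquad\Sigma_\bullet\ge\alpha\mathbb E\ln\bar n_\bullet(a)-\Delta,\qquad\Delta=C\varepsilon^{1/4}\alpha\,\mathbb E[1+a;\,a>s].\tag{16}$$

The first bound initially holds w.h.p. for $N^{-1}\ln\mathcal N_\bullet$. To pass to $\Xi_\bullet$, apply the area formula to all $M$ waves, with $\mathbf x=Ky(u)$. It gives $\mathbb E\mathcal N_{\rm tot}=\mathbb E|\det(I-K^TKT)|$, with $u$ uniform. Expanding in principal minors and using Hadamard's inequality bounds this by $(1+\mathbb Ea)^M$. As $\mathcal N_\bullet\ge1$, the variables $N^{-1}\ln\mathcal N_\bullet$ are uniformly integrable, as required.

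### B. Power-law amplitudes and few waves

In cases (b) and (c) of Proposition 2, $A$ stays bounded and $\beta=\alpha\mathbb Ea\to0$. Take $s=\frac12$ and $P=\sum_{a_l\le1/2}a_l\mathbf k_l\mathbf k_l^T$.

The waves with $a_l\le1/(8A^2)$ contribute at most $\frac18$ to $\|P\|$. There are at most $C\beta N$ others, and by (15) they contribute at most $\frac58$ when $\beta$ is small. So w.h.p. $\|P\|\le\frac34$. Since $I-P\preceq\nabla^2H_s\preceq I+P$, the landscape $H_s$ is $(\frac14,\infty)$-stiff, and
$$I-P\preceq G(\mathbf f)\preceq I+4P\quad\text{for all }\mathbf f.$$

The matrix $P$ is independent of $L$, and w.h.p. $\operatorname{Tr}P\le2\beta N$. By (15), Lemma 3 applies with $\varepsilon=C\sqrt\beta$. In case (c) this gives $\Delta=o(\alpha)$, which proves (4). In case (b) it gives $\Delta=o(\mu^{-\kappa})$, while
$$\mathbb E\ell_\bullet(a)\sim c\mu^{-\kappa}\int_1^\infty\ell_\bullet'(b)\,b^{-\kappa}\,db .$$
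This again proves (4), because $\ln\bar n_\bullet\ge\ell_\bullet$.

The limit of $\Xi_{\min}/(\alpha p)$ is the average of
$$\ln\Big(1+\frac1{1+\lfloor w(b)/\pi\rfloor}\Big)$$
under the probability density proportional to $w'(b)b^{-\kappa}$ on $(1,\infty)$, where $w'(b)=\sqrt{1-b^{-2}}$. This average is continuous in $\kappa$ and lies in $(0,\ln2)$. The density concentrates at $1$ as $\kappa\to\infty$ and escapes to infinity as $\kappa\downarrow1$. So every value in $(0,\ln2)$ occurs.

### C. Elimination beyond convexity

For light tails, the waves with $a_l>\frac12$ are far more numerous than those that can create double wells. We must take $s$ close to $1$, where $H_s$ need not be convex. The key input is that a stiff landscape has unit response in random directions.

**Lemma 4.** *Fix $g,r\in(0,1]$, and suppose that $H_s$ is w.h.p. $(g,r)$-stiff. Let $L$ consist of $m\le rN$ wavevectors independent of $H_s$. Then w.h.p.*
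$$\sup_{|\mathbf f|\le r\sqrt N}\|L^TG(\mathbf f)L-I\|\le Cg^{-3}\sqrt r .$$

The proof is in the Appendix. Put $s_0=1/(2A^2)$ and $\rho(s)=\alpha\,\mathbb E[1+a^2;\,a>s]$.

**Lemma 5.** *There is $\eta_0\in(0,\frac14]$, depending only on $A$, with the following property. Suppose that $0<\eta\le\eta_0$ and*

$$\rho(s_0)<\eta_0^{64},\qquad\rho(1-\delta)<\delta^{64}\quad\text{for all }\delta\in[\eta,\eta_0].\tag{17}$$

*Then $H_{1-\eta}$ is w.h.p. $(\eta^4,\eta^{16})$-stiff. If also $\rho(1-\eta)>0$, then the bounds in (16) hold with*

$$\Delta\le C\eta^{-3}\rho(1-\eta)^{17/16}.\tag{18}$$

*Proof.* We first establish one step of an induction. Let $\delta\le\eta_0$ and $s<1-\delta$. Suppose that $\rho(s)<\delta^{32}$ and that $H_s$ is w.h.p. $(\delta^2,\delta^8)$-stiff. We claim that $H_{1-\delta}$ is w.h.p. $(\delta^4,\delta^{16})$-stiff.

Let $L$ collect the waves with $s<a_l\le1-\delta$. There are at most $\delta^{32}N$ of them, and w.h.p. $\|L\|\le2$. If $|\nabla H_{1-\delta}(\mathbf x)|\le\delta^{16}\sqrt N$, then $\mathbf f=\nabla H_s(\mathbf x)$ has norm at most $3\delta^{16}\sqrt N$. Lemma 4 with $r=3\delta^{16}$ gives
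$$\|L^TG(\mathbf f)L\|\le1+C\delta^2\le1+\delta/2 .$$
Equivalently, $LL^T\preceq(1+\delta/2)G(\mathbf f)^{-1}$. Hence
$$\nabla^2H_{1-\delta}(\mathbf x)\succeq G(\mathbf f)^{-1}-(1-\delta)LL^T\succeq\tfrac\delta2\,G(\mathbf f)^{-1}\succeq\delta^4I,$$
which proves the claim.

Now choose $\delta_1\in(\eta_0^2,\eta_0]$ so that the sequence $\delta_{j+1}=\delta_j^2$ reaches $\eta$. The claim applies with $(s,\delta)=(s_0,\delta_1)$, because w.h.p. $\nabla^2H_{s_0}\succeq\frac12I$ everywhere. By (17), it then applies successively with $(s,\delta)=(1-\delta_j,\delta_{j+1})$. The number of steps does not depend on $N$, so $H_{1-\eta}$ is stiff as stated.

Finally, let $\rho=\rho(1-\eta)>0$. The remaining waves satisfy $m+a_*^2\le2\rho N$ and $\|L\|\le2$. Apply Lemma 4 with $g=\eta^4$ and $r=9\sqrt\rho\le\eta^{16}$. The hypotheses of Lemma 3 then hold with $\varepsilon=C\eta^{-12}\rho^{1/4}\le C\eta^4$. Inserting this in (16) gives (18). ∎

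### D. Gaussian waves

Here $\rho(s)=\alpha(1+s^2+2\mu^{-2})e^{-\mu^2s^2/2}$. Take $\eta=\mu^{-2}$. Condition (17) holds for large $\mu$, and $\rho(1-\eta)\le Ce^{-\mu^2/2}$. So
$$\Delta\le C\mu^6e^{-17\mu^2/32}.$$

Since $\phi''(0)$ is standard normal, $p\sim e^{-\mu^2/2}/(\sqrt{2\pi}\mu^3)$, and hence $\Delta=o(p)$. For any fixed $\delta>0$, amplitudes $a>1+\delta$ contribute $o(p)$ to the expectations in (4). As $a\downarrow1$,

$$\ell_{\min}=\frac w\pi\ln2,\qquad\ell_{\rm tot}=\frac w\pi\ln3,\qquad\ln\bar n_{\min}\sim\frac w\pi,\qquad\ln\bar n_{\rm tot}\sim\frac{2w}\pi.\tag{19}$$

Thus (16) gives (4) and (5). This completes the proof of Proposition 2. ∎

### E. Bounded amplitudes

Take the law of Proposition 3 and $\mu\ge\frac12$. Then
$$\rho(s_0)\le5\alpha(1-s_0/2)^\kappa,\qquad\rho(1-\delta)\le5\alpha(2\delta)^\kappa\quad\text{for }(1-\mu)_+\le\delta\le\eta_0 .$$
Since $2\delta\le\sqrt\delta$, condition (17) holds for every $\eta\in(0,\eta_0]$ with $\eta\ge1-\mu$, once $\kappa$ is large in terms of $\alpha$.

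If $\mu>1$, choose $\eta$ with $1-\eta\ge1/\mu$. Then $\mathcal H/\mu=H_{1-\eta}$ is w.h.p. stiff, so it has one critical point. This proves (a).

Next let $\mu=1-\eta$, with $0<\eta\le\eta_1=\min(\eta_0,2^{-66})$. By (18), $\Delta\le C\eta^{-3}(2\eta)^{17\kappa/16}$. We have $w(1+x)\sim\frac{2\sqrt2}3x^{3/2}$ as $x\downarrow0$. Restricting to $\gamma>1-\eta/2$ therefore gives $\mathbb E\ell_{\min}(a)\ge c\,\eta^{3/2}(\eta/2)^\kappa$, with $c>0$ absolute. Hence

$$\frac{\Delta}{\alpha\mathbb E\ell_{\min}(a)}\le C_\alpha\,\eta^{-9/2}(2^{33}\eta)^{\kappa/16}\le C_\alpha\,\eta^{\kappa/32-9/2}.\tag{20}$$

For large $\kappa$ this is below $\frac12$ for all $\eta\le\eta_1$. The w.h.p. form of (16) then proves (b) for $1-\eta_1\le\mu<1$. Enlarge $\kappa_0$ so that $\alpha\mathbb E\gamma=\alpha/(\kappa+1)<\eta_1$. Proposition 1(b) then covers all smaller $\mu$.

Finally, (20) tends to zero with $\eta$, so (16) and (19) give (5). Moreover,
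$$p\sim\frac{2\sqrt2}{3\pi}\int_0^\eta(\eta-x)^{3/2}\,\kappa x^{\kappa-1}\,dx ,$$
and the Beta integral gives (6). This proves Proposition 3. ∎

## VI. CONCLUSION

We have shown how far the annealed complexities of [1] can be improved in three situations.

- If the curvature is unbounded below and the fourth-moment condition holds, no choice of $\mu$ makes the quenched complexity vanish.
- For plane waves in the limits of Proposition 2, both quenched complexities are given to leading order by the mean logarithm of a one-dimensional count.
- For the bounded amplitudes of Proposition 3, rare double wells set both the threshold and the critical exponent.

We have not proved that $N^{-1}\mathbb E\ln\mathcal N_\bullet$ converges at fixed $\mu$ and $\alpha$ in the complex phase, and the constant $\kappa_0(\alpha)$ has not been optimised. Nor do we settle the conjecture of [1] at transitions where the replicon vanishes. For unit amplitudes, for example, Proposition 1 gives exponentially many minima for $\mu<1-\alpha$, whereas the threshold predicted in [1] is $(1+\alpha)/\sqrt{1+2\alpha}$.

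## APPENDIX: RESPONSE OF A STIFF LANDSCAPE

We prove Lemma 4. Here $K$ contains only the wavevectors of $H_s$.

*Dependence on the force.* Condition on $H_s$, assuming that it is stiff and that $\|K\|\le A$. For $|\mathbf f|\le r\sqrt N$ we have $|\mathbf x(\mathbf f)-\mathbf x(0)|\le r\sqrt N/g$. The Hessians at these two points therefore differ by $KDK^T$, where $D$ belongs to the set
$$\mathcal D=\Big\{D\text{ diagonal}:\ \|D\|\le2,\ \sum_jD_{jj}^2\le A^2r^2N/g^2\Big\}.$$
Put $B=K^TG(0)$, so that $\|B\|\le A/g$ and $G(\mathbf f)-G(0)=-G(\mathbf f)KDB$.

For a standard Gaussian vector $\xi\in\mathbb R^N$, Hölder's inequality gives
$$\mathbb E\sup_{D\in\mathcal D}|DB\xi|\le\sup_{D\in\mathcal D}\Big(\sum_jD_{jj}^4\Big)^{1/4}(3M)^{1/4}\|B\|\le Cg^{-2}\sqrt{rN}.$$
Chevet's inequality [15, Section 8.7] states that, for a bounded set $\mathcal T\subset\mathbb R^N$,
$$\mathbb E\sup_{v\in\mathcal T}|L^Tv|\le CN^{-1/2}\Big(\mathbb E\sup_{v\in\mathcal T}v\cdot\xi+\sqrt m\,\sup_{v\in\mathcal T}|v|\Big).$$
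Taking $\mathcal T=\{B^TDu:D\in\mathcal D,\ |u|\le1\}$ gives $\mathbb E\sup_D\|DBL\|\le Cg^{-2}\sqrt r$.

This supremum is an $O(N^{-1/2})$-Lipschitz function of the standard Gaussian entries of $\sqrt NL$. By Gaussian concentration the bound also holds w.h.p., with a larger $C$. Since w.h.p. $\|L\|\le3$, we obtain

$$\sup_{|\mathbf f|\le r\sqrt N}\|L^T(G(\mathbf f)-G(0))L\|\le Cg^{-3}\sqrt r.\tag{A1}$$

In view of (15), it remains to prove that $N^{-1}\operatorname{Tr}G(0)\to1$ in probability.

*The trace.* We use the statistical tilt symmetry [14]. The conclusion is a rigorous counterpart of the replica identity $v=1/\mu$ in [1].

Let $\mathbf k$ be a new independent wavevector. Fix $r'\in(0,r]$ and put $\mathbf f=\frac12r'\sqrt N\,\mathbf k$. Then w.h.p. $\mathbf x(\mathbf f)-\mathbf f$ is the unique global minimiser of
$$\tfrac12\mathbf x^2+\sum_{a_l\le s}a_l\cos(\mathbf k_l\cdot\mathbf x+\theta_l+\mathbf k_l\cdot\mathbf f).$$
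The shifted phases are uniform and independent of $(K,\mathbf k)$, so this landscape is independent of $\mathbf k$. Its critical points have norm at most $A\sqrt M$. Hence $\mathbf k\cdot(\mathbf x(\mathbf f)-\mathbf f)$ is bounded in probability, and so is $\mathbf k\cdot\mathbf x(0)$. Therefore
$$\int_0^1\mathbf k^TG(\tau\mathbf f)\,\mathbf k\,d\tau=\frac{2\,\mathbf k\cdot(\mathbf x(\mathbf f)-\mathbf x(0))}{r'\sqrt N}\longrightarrow1$$
in probability.

By (A1) and (15), applied with $L=\mathbf k$ and radius $r'$, the left side is w.h.p. within $Cg^{-3}\sqrt{r'}$ of $N^{-1}\operatorname{Tr}G(0)$. Since $r'$ can be arbitrarily small, the lemma follows. ∎
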